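# The price of a module: minimax movement regret for pipelines with caches

Claude

*Autonomous unpublished manuscript*

## Abstract

A modular pipeline is cheap to query when the outputs of its early stages can be reused. The switching-cost model of Lin, Miano and Dyer stores one output per module. We ask what each module costs when more can be stored, for objectives that may change arbitrarily over time. Let $w_m$ be the cost that module $m$ incurs in one exhaustive grid search. Up to logarithmic factors, and excluding caches that are almost but not entirely full, the module adds one of three prices to the minimax movement regret: $w_m^{1/3}T^{2/3}$, $\sqrt{w_mT}$ or $w_m$. One spare slot moves its module and all earlier ones from the first price to the second. Further slots do not help until most outputs fit. For $K$ arms, switching cost $c$ and two slots, we obtain the exact order $\min\{T,\sqrt{(1+c)KT}\}$ with one observation per round. For kernel objectives, one spare slot gives movement regret $\tilde O(\sqrt{\gamma_TT})$, the rate known without switching costs.

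## 1 Introduction

In a multi-stage system, changing an early variable forces every later stage to run again. Lin, Miano and Dyer [2021] formalized this through the *movement regret*, which adds the cost of these reruns to the usual regret. Their algorithm LaMBO has a bound of order $T^{2/3}$. This exponent comes from the adversarial bandit method inside LaMBO, and it cannot be improved when the objective may change from round to round.

Their cost model contains a storage assumption: each module remembers only its latest output. A real system can keep a few checkpoints, and its designer must decide where to put them. Should memory go to the most expensive module or to the last one? How much is worth having?

We answer these questions by computing the minimax movement regret as a function of the cache sizes.

**Summary of Contributions.** (*i*) Section 3 adds per-module caches to the model and gives an algorithm, Anchored Modular Search. (*ii*) Theorem 1 determines the price of every module up to logarithmic factors. (*iii*) Theorem 2 shows that with a spare slot at the last costly module, the rate is the geometric mean of the horizon and the cost of a grid search. It is exact up to constants for bounded costs and for ordinary switching costs. (*iv*) Theorem 3 replaces the number of configurations by the information gain of a kernel.

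## 2 Background and Related Work

### 2.1 Bayesian Optimization

For a fixed objective in a reproducing kernel Hilbert space (RKHS), few switches are needed even without a cache [Calandriello et al., 2022]. We therefore study changing objectives. Without switching costs, regret $\tilde O(\sqrt{\gamma_TT})$ is attainable in that setting [Iwazaki, 2026; see also Zhang et al., 2026], where $\gamma_T$ is the maximum information gain.

### 2.2 Bandits with Movement Costs

With $K$ arms and unit switching costs, the minimax regret is $\tilde\Theta(K^{1/3}T^{2/3})$ [Dekel et al., 2014], and Gan [2026] found the logarithmic factor. The slowly moving bandit algorithm of Koren et al. [2017a,b] extends this rate to metrics. Their results cover the case of Theorem 1 in which every module has one slot.

### 2.3 Related work

The closest work is that of Shi et al. [2022]. They discovered that a learner who holds two arms, observes both, and pays only to change the held set can reach regret of order $\sqrt T$. Their bound for two held arms is, as we recall it, of order $K\sqrt{T\log K}$. We observe only the queried arm, obtain the optimal dependence on $K$ and on the cost, and treat pipelines, cache allocations and kernels. Prefix reuse has also been used in workflow search [Li et al., 2026].

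Several of our tools have precedents. Comparing rotating arms with a fixed arm is due to Shi et al. The principle that reacting to comparisons within a block pays for their variance underlies the steering of Cesa-Bianchi et al. [2026] and the detours of Gan [2026], who also uses random cyclic shifts. A related best-of-two effect appears in Bhaskara et al. [2023]. Our nested batches follow the spirit of Koren et al., and our regularizer is a variant of the hybrid of Zimmert and Seldin [2020]. The kernel partition uses outlier removal as in Dunagan and Vempala [2004] and Ruan et al. [2021].

## 3 Anchored Modular Search (AMS)

### 3.1 Problem Setup

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_N$ be finite, with $N\ge2$ and $|\mathcal X_m|\ge2$ for $m<N$. There are $K_m=|\mathcal X_1|\cdots|\mathcal X_m|$ prefixes $x_{1:m}$ and $K=K_N$ configurations. Functions $f_1,\dots,f_T:\mathcal X\to[-1,1]$, with $T\ge2$, are fixed in advance. In round $t$ the learner queries $x^t$ and sees one number $y^t\in[-1,1]$ with conditional mean $f_t(x^t)$. Stored outputs stay valid as $f_t$ changes, as they do when the drift enters through the final scoring stage.

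Module $m<N$ costs $c_m>0$ to run and has $k_m\ge1$ slots. Each slot holds the output for one prefix $x_{1:m}$. To query $x$, the learner picks $j<N$ such that $j=0$ or $x_{1:j}$ is stored at module $j$, and runs modules $j+1,\dots,N$. The cost is $\Gamma^t=\sum_{j<m<N}c_m$. Each run overwrites one slot of its module, chosen by the learner. When all $k_m=1$, this is the cost model of Lin et al.

For $\lambda>0$, define
$$R=\sum_{t}f_t(x^t)-\min_x\sum_tf_t(x),\qquad R^+=R+\lambda\sum_{t\ge2}\Gamma^t .$$
Let $V$ be the minimax value of $\mathbb E R^+$. Repeating one query shows that $V\le2T$. We write
$$w_m=\lambda c_mK_m,\quad W=\sum_{m<N}w_m,\quad C=\lambda\sum_{m<N}c_m,\quad \bar K=W/C,\quad \Lambda=\lceil\log_2(2KT^2)\rceil .$$
Let $m_1$ be the last module with $k_m\ge K_m$, and $m_2$ the last with $k_m\ge2$. Each is $0$ if there is no such module, so $m_1\le m_2$. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\Lambda$. Note that $N\le\Lambda$.

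### 3.2 Algorithm

Time is divided into blocks of $B\le T$ rounds, and each block into steps of $b$ rounds. The last block is padded with zero losses. A block uses a split level $r$, a positive distribution $p$ on $\mathcal X$, and a positive semidefinite matrix $Q$ indexed by $\mathcal X$.

For a prefix $v$, let $p(v)$ be its mass and $p(\cdot|v)$ the conditional law. We write $f_t(p)$ and $f_t(v)$ for the means of $f_t$ under $p$ and $p(\cdot|v)$.

**Step 1) Scheduling Phase.** Draw an *anchor* $J$, a prefix of length $r$, from $p$. Independently, label half-open arcs of a circle of length one by prefixes, and draw a uniform point $U$ on it. The *probe* $I_s$ of step $s$ is the label at $U+sb/B$. Each labelling below gives every $I_s$ the same law as $J$.

**Step 2) Comparison Phase.** Start with $H_0=0\in\mathbb R^{\mathcal X}$. In step $s$, clip each coordinate of $2QH_{s-1}$ to $[-\frac14,\frac14]$ to obtain $\tau_s$. Set
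$$\sigma_s(x)=p(x|I_s)\big(\tfrac12-\tau_s(x)\big),\qquad \bar\sigma_s=\sum_x\sigma_s(x)\in[\tfrac14,\tfrac34].$$
With probability $\bar\sigma_s$, choose the probe and put $\mu=\sigma_s/\bar\sigma_s$. Otherwise choose the anchor and put $\mu=p(\cdot|J)$. Make $b$ queries, each with marginal law $\mu$. Then set $H_s=H_{s-1}+h_s$, where
$$h_s(x)=p(x|I_s)\sum_{t\in\text{step }s}y^t\cdot\begin{cases}\mathbf 1\{x^t=x\}/\sigma_s(x)&\text{if the probe was chosen,}\\ -1/(1-\bar\sigma_s)&\text{if the anchor was chosen.}\end{cases}$$
In both cases $\|h_s\|_1\le4b$.

**Step 3) Update Phase.** Use the final vector $H$ to choose the next $p$.

Every query restarts from its deepest stored prefix. Module $m_2$ uses two slots and never overwrites the current anchor's output. The other modules use one slot, except as stated in Version I.

### 3.3 Construction of the schedules

Versions I and III maintain a distribution $q$, initially uniform, from which they build $p$ and a positive semidefinite matrix $\kappa$. They use $\eta=1/(1536B)$ and $Q=4\eta\kappa$. With $\mathcal E=\{\max_s\|\kappa H_s\|_\infty\le48B\}$, their update is
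$$q^{\rm new}(x)\propto q(x)e^{-\eta G(x)},\qquad G=\mathbf 1_{\mathcal E}\,\kappa H .$$

**Version I (any allocation).** Take $r=m_2$ and a parameter $M\ge K$ such that $\delta=9N\Lambda M/B\le\frac12$. Put $p=(1-\delta)q+\delta/K$ and $\kappa=\operatorname{diag}(1/p)$. Arrange the prefixes around the circle in lexicographic order, with arcs of length $p(v)$.

For $r<m\le N$, let $b_m$ be the largest power of two not exceeding $M/K_m$, and let $b=b_{r+1}$. A step splits into nested *level-$m$ batches* of $b_m$ rounds. At the start of each level-$m$ batch, redraw $x_m$ from $\mu(\cdot|x_{1:m-1})$.

If $m_1>0$, begin with $K_{m_1}$ extra queries that enumerate the prefixes of length $m_1$ lexicographically. Module $m_1$ keeps all these outputs.

**Version II ($k_{N-1}\ge2$, $K\le T$).** Take $r=N$ and $b=1$. Put
$$\pi(u)=\sqrt{T/u}+B\min\{u^{-1/2},\bar K^{1/2}\},\qquad Q=\operatorname{diag}\Big(\frac1{64\,p(x)\,\pi(p(x))}\Big).$$
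Let $j_0=\lfloor\log_4\bar K\rfloor$. For $0\le j<j_0$, class $j$ consists of the $x$ with $4^{-j-1}<p(x)\le4^{-j}$. Class $j_0$ contains the rest.

Arrange class $j$ lexicographically on its own circle, with arcs of length $2^jp(x)$. Cut out a uniformly placed arc covering a fraction $2^{-j}$ of that circle. Joining these pieces gives the labelled circle of Step 1.

Let $D$ be the Bregman divergence of $\Psi(p)=\sum_x\psi(p(x))$, where $\psi''(u)=96\pi(u)/u$. Start from the uniform $p$. With $G(x)=H(x)/p(x)$, the next distribution minimizes $\langle G,p'\rangle+D(p',p)$ over distributions with all $p'(x)\ge1/T$.

**Version III ($k_{N-1}\ge2$, kernel objectives).** Let $k_0$ be a kernel with $k_0(x,x)=1$ and feature map $\phi_0$. Since $\mathcal X$ is finite, we take $\phi_0$ finite-dimensional.

**Definition 1. Maximum Information Gain.** $\gamma_T=\max\frac12\log\det\big(\mathrm{Id}+\sum_{t\le T}\phi_0(z_t)\phi_0(z_t)^\top\big)$, where the maximum is over $z_1,\dots,z_T\in\mathcal X$ with repetitions allowed.

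Take $r=N$, $b=1$, $\phi=(\phi_0,1)$, $\beta=16\gamma_T$, $n=\lceil\beta\Lambda\rceil$ and $B\ge2\Lambda n$. Let $\tilde q=(1-1/T)q+1/(KT)$. Lemma 5 partitions $\mathcal X$ into $L\le\Lambda$ layers $A_j$ such that
$$\phi(x)^\top S_j\phi(x)\le\beta\quad\text{for all }x\in A_j.\tag{1}$$
Here $\mu_j=\tilde q(\cdot|A_j)$, $\Sigma_j=\mathbb E_{\mu_j}\phi\phi^\top$ and $S_j=(\Sigma_j+\mathrm{Id}/T)^{-1}$. Put
$$\omega_j=(1-Ln/B)\,\tilde q(A_j)+n/B,\qquad p=\sum_j\omega_j\mu_j .$$
Let $\kappa(x,z)=\phi(x)^\top S_j\phi(z)/\omega_j$ if $x,z\in A_j$, and $\kappa(x,z)=0$ across layers.

Layer $j$ receives $n$ arcs of length $\omega_j/n$. A *visit* is a maximal run of consecutive rounds in one arc. Each visit to an arc of layer $j$ uses a fresh independent probe drawn from $\mu_j$.

## 4 Algorithmic Analysis

We bound the ordinary regret first, then the cost, and then combine the two. Proofs are in Supp. A. Define
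$$\rho_m=\frac1{K_m}+\sum_{m\le j<N}\frac{k_j-1}{K_j}.$$
This bounds the fraction of configurations that can be queried without running module $m$, and it decreases with $m$. The following assumption is needed only for lower bounds.

**Assumption 1.** *$\rho_m\le3/4$ whenever $m_1<m\le m_2$.*

It holds, for example, for every allocation with at most one spare slot.

### 4.1 Optimization Accuracy

Estimates accumulated over a block can have second moment of order $B^2$, which is what leads to $T^{2/3}$. The tilt $\tau_s$ cancels all the cross terms in this second moment.

**Lemma 1. Block Inequality.** *Condition on the history before a block, and let $F=\sum_tf_t$ over that block. Then $\mathbb EH(x)=p(x)(F(x)-F(p))$. For any event $\mathcal E$ on which no clipping occurs,*
$$\mathbb E\sum_tf_t(x^t)+\mathbb E[\mathbf 1_{\mathcal E}H^\top QH]\le F(p)+\mathbb E\sum_sh_s^\top Qh_s+B\,\mathbb P(\mathcal E^c).$$

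**Lemma 2. Ordinary Regret Bound.** *Up to a universal constant, $\mathbb ER$ is at most*

- *$B\Lambda+N\Lambda MT/B$ for Version I;*
- *$\sqrt{KT}+B\sqrt{\bar K}\log(eK/\bar K)$ for Version II;*
- *$B\Lambda+\Lambda nT/B+\sqrt{\beta T}$ for Version III, if every $f_t$ has RKHS norm at most one.*

### 4.2 Analysis of Cost Efficiency

**Lemma 3. Cumulative Switching Cost.** *The quantity $\lambda\,\mathbb E\sum_t\Gamma^t$ is at most*

- *$W+\frac{6T}B\sum_{m_1<m\le m_2}w_m+\frac{4T}M\sum_{m_2<m<N}w_m$ for Version I;*
- *$20C\sqrt{\bar K}\,T/B$ for Version II;*
- *$2C(\Lambda n+3)T/B$ for Version III.*

Conversely, a learner with regret $v$ must keep searching most of the grid, once every $O(v)$ rounds.

**Lemma 4. Unavoidable Cost.** *For every allocation,*
$$V=\Omega\Big(\min\Big\{T,\ \sqrt{KT}+W+\Big(T\sum_{m:\rho_m\le3/4}w_m\Big)^{1/2}\Big\}\Big).$$
*Also, $V=\tilde\Omega(\min\{T,w_m^{1/3}T^{2/3}\})$ for $m_2<m<N$.*

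**Theorem 1. The Price of a Module.** *Let $\Phi=\sqrt{KT}+\sum_{m<N}P_m$, where*
$$P_m=\begin{cases}w_m&m\le m_1,\\ \sqrt{w_mT}&m_1<m\le m_2,\\ w_m^{1/3}T^{2/3}&m>m_2.\end{cases}$$
*Every allocation has $V=O(N\Lambda\min\{T,\Phi\})$. Under Assumption 1, $V=\tilde\Theta(\min\{T,\Phi\})$.*

**Theorem 2. One Spare Slot.** *If $k_{N-1}\ge2$, then*
$$V=O\Big(\sqrt{KT}+\sqrt{WT\log(eK/\bar K)}\Big).$$
*If also $\rho_1\le3/4$, then $V=\Omega(\min\{T,\sqrt{(K+W)T}\})$. This lower bound is attained up to a constant whenever $C=O(1)$ or $K=O(\bar K)$.*

**Remark 1. Comparison with holding several arms.** Take $N=2$, $|\mathcal X_2|=1$ and $c=\lambda c_1$. For every cache size between $2$ and $3K/4$,
$$V=\Theta\big(\min\{T,\sqrt{(1+c)KT}\}\big).$$
The proof of the $\sqrt{cKT}$ lower bound also applies when every stored arm is observed: replace "queried" by "stored". For $c\ge1$, this is therefore also the optimal order under the feedback of Shi et al.

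**Theorem 3. Kernel Objectives.** *If $k_{N-1}\ge2$ and every $f_t$ has RKHS norm at most one, there is a policy with*
$$\mathbb ER^+=O\Big(\sqrt{(1+C)\,\gamma_T\,T\,\Lambda^3}\Big).$$

**Remark 2. Continuous domains.** For squared exponential and Matérn-$\nu$ kernels on $[0,1]^d$, a grid of size $T^{O(1)}$ approximates every function in the unit ball to within $1/T$. For fixed costs, the information gain bounds of Vakili et al. [2021] then give $\tilde O(\sqrt T)$ and $\tilde O(T^{(\nu+d)/(2\nu+d)})$, respectively. These are the exponents of the lower bounds of Scarlett et al. [2017] for a fixed noisy objective with no switching costs.

## 5 Application to a Three-Stage Pipeline

We report no experiments, but illustrate Theorem 1 on the structure of the neuroimaging pipeline of Lin et al. Its first two stages, pre-processing and network training, have nearly the same cost $c$. Suppose each of the three modules has $g$ settings. Up to logarithmic factors and the cap $T$, the minimax regret is $\sqrt{g^3T}$ plus the following term.

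| Slots $(k_1,k_2)$ | Added term |
|---|---|
| $(1,1)$ or $(g,1)$ | $(\lambda cg^2)^{1/3}T^{2/3}$ |
| $(1,2)$ or $(g,\lfloor g^2/2\rfloor)$ | $(\lambda cg^2T)^{1/2}$ |
| $(1,g^2)$ | $\lambda cg^2$ |

Storing every pre-processed dataset leaves the rate unchanged. Storing one extra network output gives the same rate as storing half of them.

## 6 Discussion

Against changing objectives, the position of a spare slot determines the rate, while the number of slots matters only once most outputs fit. Three gaps remain. We have no matching bound for the nearly full caches excluded by Assumption 1. We do not know whether the logarithm in Theorem 2 is necessary. Finally, Theorem 3 uses only the total cost $C$, and we do not claim that its dependence on the individual costs is optimal.

# Supplementary Materials

## A Technical Preliminaries and Proofs

### A.1 Preliminaries

We use four known results.

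**(F1) Exponential weights.** If $\eta\|G\|_\infty\le1$ in every block, then for every $x$,
$$\sum_{\rm blocks}\langle q-e_x,G\rangle\le\frac{\log K}\eta+\eta\sum_{\rm blocks}\langle q,G^2\rangle .$$

**(F2) Mirror descent.** If $p^+$ minimizes $\langle G,\cdot\rangle+D(\cdot,p)$ over a convex set containing $p^*$, then
$$\langle G,p^+-p^*\rangle\le D(p^*,p)-D(p^*,p^+)-D(p^+,p).$$

**(F3) Freedman [1975].** Suppose a martingale starts at zero, has increments bounded by $a$ in absolute value, and has total conditional variance at most $v$. Its maximal absolute value exceeds $z$ with probability at most $2\exp(-z^2/(2v+2az/3))$.

**(F4) Bandit lower bounds.** With $K\ge2$ arms and oblivious losses in $[0,1]$, the minimax regret is at least $\frac1{20}\min\{T,\sqrt{KT}\}$ [Auer et al., 2002]. With $K\le T$ and switching cost $c>0$, it is $\tilde\Omega(\min\{T,(cK)^{1/3}T^{2/3}\})$ [Dekel et al., 2014].

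**Lemma 5.** *There is a partition into $L\le\Lambda$ layers that satisfies (1).*

*Proof.* We first show that every distribution $\mu$ satisfies
$$\log\det(\mathrm{Id}+T\,\mathbb E_\mu\phi\phi^\top)\le8\gamma_T=\beta/2.\tag{2}$$
Let $Z_0=\mathrm{Id}$. Choose $z_t$ to maximize $\phi_0(z)^\top Z_{t-1}^{-1}\phi_0(z)$, call the maximum $u_t\le1$, and put $Z_t=Z_{t-1}+\phi_0(z_t)\phi_0(z_t)^\top$. Then
$$\sum_tu_t\le2\sum_t\log(1+u_t)=2\log\det Z_T\le4\gamma_T .$$
Hence $\phi_0(z)^\top Z_T^{-1}\phi_0(z)\le\min_tu_t\le4\gamma_T/T$ for all $z$. For $\Sigma=\mathbb E_\mu\phi_0\phi_0^\top$, monotonicity and concavity give
$$\log\det(\mathrm{Id}+T\Sigma)\le\log\det Z_T+T\operatorname{tr}(Z_T^{-1}\Sigma)\le6\gamma_T .$$
By Fischer's inequality, the constant coordinate of $\phi$ adds at most $\log(1+T)\le2\gamma_T$. This proves (2).

Now let $\mu$ be $\tilde q$ conditioned on the points not yet assigned to a layer, and start with $A$ equal to its support. Write $\Sigma_A=\sum_{x\in A}\mu(x)\phi(x)\phi(x)^\top$. While some $x\in A$ has $\phi(x)^\top(\Sigma_A+\mathrm{Id}/T)^{-1}\phi(x)>\beta$, remove it.

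By the rank-one determinant formula, each removal lowers $\log\det(\mathrm{Id}+T\Sigma_A)$ by at least $\beta\mu(x)$. By (2), the final $A$ has $\mu(A)\ge\frac12$. Make it the next layer. Its normalized second moment dominates $\Sigma_A$, so (1) holds. The unassigned mass at least halves with each layer, and every point has mass at least $1/(KT)$. Thus $L\le\Lambda$. ∎

### A.2 Proof of Lemma 1

Let $\mathbb E_s$ condition on the anchor, all probes, and the play before step $s$. By the definition of $h_s$,
$$\mathbb E_sh_s(x)=p(x|I_s)\sum_{t\in\text{step }s}(f_t(x)-f_t(J)).\tag{3}$$
The prefixes $I_s$ and $J$ are independent and both have law $p$. Averaging (3) therefore gives the formula for $\mathbb EH$.

The conditional expected loss of step $s$ is
$$\sum_t\Big[f_t(J)+\sum_x\sigma_s(x)(f_t(x)-f_t(J))\Big]=\sum_t\frac{f_t(I_s)+f_t(J)}2-\mathbb E_s\langle\tau_s,h_s\rangle .$$
So the expected loss of the block is $F(p)-\mathbb EX$, where $X=\sum_s\langle\tau_s,h_s\rangle$. Always $|X|\le B$. On $\mathcal E$,
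$$X=\sum_s2H_{s-1}^\top Qh_s=H^\top QH-\sum_sh_s^\top Qh_s .$$
Since $Q\succeq0$, the inequality follows. ∎

### A.3 Proof of Lemma 2

Versions I and III share the following reduction. Write $\Delta=\operatorname{diag}(p)$.

**Lemma 6.** *Suppose that $\epsilon\ge1/B$ and that, conditionally on the history before each block:*

1. *$p\ge q/4$ and $\|p-q\|_1\le\epsilon$;*
2. *$\kappa\Delta\kappa\preceq\kappa$, all $|\kappa(x,z)|\le B$, and $\|\kappa\Delta(f_t-a)-(f_t-a)\|_\infty\le\epsilon$ for every constant $|a|\le1$;*
3. *$\mathbb E\sum_sh_s^\top\kappa h_s\le\epsilon B^2$;*
4. *$\mathbb P(\mathcal E^c)\le T^{-2}$.*

*Then the expected regret over the blocks is $O(B\log K+\epsilon T)$.*

*Proof.* On $\mathcal E$ we have $\|2QH_s\|_\infty\le384\eta B=\frac14$, so nothing is clipped. Also $\eta\|G\|_\infty\le1$. By conditions 1 and 2, $\eta\langle q,G^2\rangle\le\mathbf 1_{\mathcal E}H^\top QH$. Lemma 1 then gives
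$$\mathbb E\sum_tf_t(x^t)+\eta\,\mathbb E\langle q,G^2\rangle\le F(q)+2B\epsilon+1 .$$
Since $\|\kappa H\|_\infty\le4B^2$ always, discarding $\mathcal E^c$ changes each coordinate of its mean by at most $4$. By Lemma 1 and condition 2, $\mathbb EG(x)$ is within $B\epsilon+4$ of $F(x)-F(p)$. Therefore
$$F(q)-F(x)\le\mathbb E\langle q-e_x,G\rangle+2B\epsilon+8 .$$
Add the two displays, sum over the at most $2T/B$ blocks, and apply (F1). The quadratic terms cancel. ∎

**Version I.** Take $\epsilon=2\delta$. Conditions 1 and 2 are immediate, since $\kappa\Delta=\mathrm{Id}$ and $1/p(x)\le K/\delta\le B$. For $m>r$, the uniform mixing gives
$$b_m/p(x_{1:m})\le M/\delta=B/(9N\Lambda).\tag{4}$$

Fix $x$, let $v=x_{1:r}$, and consider a step with $I_s=v$. If the anchor is chosen, put $Y_s=b/p(v)$. If the probe is chosen, let $Y_s$ be the number of queries of $x$ in the step divided by $p(v)\mu(x)$. In both cases $|h_s(x)|\le4p(x)Y_s$. With $\theta=\Lambda/B$, we claim that conditionally on the past and on the choice,
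$$\mathbb EY_s^2\le\frac{3b}{p(v)}\sum_{m>r}\frac{b_m}{p(x_{1:m})},\qquad \log\mathbb Ee^{\theta Y_s}\le\frac{3\theta b}{p(v)}.\tag{5}$$
Both bounds are clear for the anchor. For the probe we use $\mu(x_{1:m})\ge p(x_{1:m})/(3p(v))$.

Suppose the deepest batch shared by two rounds has level $m$. Then both query $x$ with probability $\mu(x)^2/\mu(x_{1:m})$. There are at most $bb_m$ such ordered pairs, which proves the first bound.

For the second, treat the whole step as a level-$r$ batch, with $b_r=b$. Consider the contribution of one level-$m$ batch to $\theta Y_s$, given that its prefix is $x_{1:m}$. Let $e^{a_m}$ be the expectation of its exponential. Its mean is
$$\alpha_m=\frac{\theta b_m}{p(v)\mu(x_{1:m})},$$
and (4) gives $\alpha_m\le1/(3N)$ for $m>r$. We have $a_N=\alpha_N$. Sub-batches are conditionally independent, so
$$a_{m-1}=\frac{b_{m-1}}{b_m}\log\big(1+\mu(x_m|x_{1:m-1})(e^{a_m}-1)\big)\le\frac{\alpha_{m-1}}{\alpha_m}(e^{a_m}-1).$$
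For $0\le a\le1/N$ we have $e^a-1\le(1+1/N)a$. Downward induction therefore yields $a_m\le(1+1/N)^{N-m}\alpha_m\le3\alpha_m$. The case $m=r$ completes (5).

Since $\mathbb P(I_s=v)=p(v)$, the first bound in (5) gives
$$\mathbb E\,h_s^\top\kappa h_s\le48b\sum_{m>r}b_m\sum_x\frac{p(x)}{p(x_{1:m})}=48b\sum_{m>r}b_mK_m\le48bNM .$$
This implies condition 3, because $\Lambda\ge3$.

By (4), at most $\lceil p(v)B/b\rceil\le2p(v)B/b$ steps have $I_s=v$. Summing over these steps, (5) gives $\mathbb Ee^{\theta\sum Y_s}\le e^{6\Lambda}$. Thus, except with probability $e^{-\Lambda}$, we have $\sum Y_s\le7B$ and hence $\max_s|(\kappa H_s)(x)|\le28B$. A union bound over $x$ gives condition 4.

Lemma 6 now applies. The initial enumeration adds at most $2K\le2MT/B$ to the regret.

**Version III.** Take $\epsilon=16\Lambda n/B+\sqrt{2\beta/T}$. Condition 1 follows from $Ln/B\le\frac12$ and $B\le T$.

For condition 2, the inequality $S_j\Sigma_jS_j\preceq S_j$ gives $\kappa\Delta\kappa\preceq\kappa$. By (1), the entries of $\kappa$ are at most $\beta/\omega_j\le B$ in absolute value. Write $f_t-a=\langle\vartheta,\phi\rangle$ with $\|\vartheta\|^2\le2$. For $x\in A_j$,
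$$[\kappa\Delta(f_t-a)](x)=\phi(x)^\top S_j\Sigma_j\vartheta=f_t(x)-a-\phi(x)^\top S_j\vartheta/T.\tag{6}$$
By (1) and $S_j\preceq T\,\mathrm{Id}$, the last term has size at most $\sqrt{2\beta/T}\le1$.

In this version $h_t=\zeta_te_{I_t}$ with $|\zeta_t|\le4$. Hence $\mathbb Eh_t^\top\kappa h_t\le16L\beta\le16n$, which gives condition 3.

For condition 4, fix $x\in A_j$, condition on $U$ and $J$, and reveal each probe when its visit starts. Layer $j$ has at most $2n$ visits, each of at most $2B\omega_j/n$ rounds. A visit with probe $z$ changes $(\kappa H)(x)$ by $\xi=\kappa(x,z)\sum_t\zeta_t$. Conditionally on the past,
$$|\xi|\le\frac{8B}{\Lambda},\qquad \mathbb E\xi^2\le\frac{64B^2}{n^2}\phi(x)^\top S_j\Sigma_jS_j\phi(x)\le\frac{64B^2}{n\Lambda},\qquad|\mathbb E\xi|\le\frac{6B}n .$$
The last bound uses $\mathbb E\xi=\omega_j^{-1}\sum_t[\kappa\Delta(f_t-f_t(J))](x)$ and (6). The first also holds for partial visits.

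The centered increments are bounded by $16B/\Lambda$, and their total conditional variance is at most $128B^2/\Lambda$. By (F3), their partial sums stay within $28B$ except with probability $2e^{-\Lambda}$. The conditional means add at most $12B$, and a partial visit adds at most $8B$. The total is at most $48B$. A union bound over $x$ gives condition 4, and Lemma 6 applies.

**Version II.** A point $x$ of class $j$ has $2^j\le\min\{p(x)^{-1/2},\bar K^{1/2}\}$. It occupies at most two arcs, of total length at most $2^jp(x)$. Since $p(x)\ge1/T$, the number of rounds in which it is the probe is at most
$$B2^jp(x)+2\le2p(x)\pi(p(x)).$$
Thus $|H_s(x)|\le8p(x)\pi(p(x))$. It follows that clipping never occurs, and that $|G(x)|\le u\psi''(u)/3$ for $u=p(x)$.

On $(0,2u]$ we have $\psi''\ge\psi''(u)/3$. Consider the concave function
$$z\mapsto G(x)(u-z)-\big[\psi(z)-\psi(u)-\psi'(u)(z-u)\big].$$
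Its derivative at $2u$ is nonpositive, so its supremum is its supremum over $(0,2u]$. This is at most $3G(x)^2/(2\psi''(u))=Q(x,x)H(x)^2$. Together with (F2), this gives
$$\langle G,p-p^*\rangle\le D(p^*,p)-D(p^*,p^+)+H^\top QH.\tag{7}$$

By Lemma 1, the left side has mean $F(p)-F(p^*)$. In each round,
$$\mathbb Eh_t^\top Qh_t\le\tfrac14\sum_x\frac1{\pi(p(x))}\le\tfrac14\sqrt{K/T}.$$
Take $p^*=(1-K/T)e_x+\mathbf 1/T$ for a best configuration $x$. Add (7) to the block inequality and sum over blocks. The terms $H^\top QH$ cancel, leaving
$$\mathbb ER\le D(p^*,\mathbf 1/K)+\tfrac12\sqrt{KT}+2K .$$

Up to an affine term, $\psi(z)=-\int_0^1\min\{u,z\}\psi''(u)\,du$ on $[0,1]$. By symmetry and convexity,
$$D(p^*,\mathbf 1/K)\le\Psi(e_x)-\Psi(\mathbf 1/K)\le96\int_0^1\pi(u)\min\{K,1/u\}\,du .$$
The integral is at most $4\sqrt{KT}+B\sqrt{\bar K}(3+\log(K/\bar K))$. ∎

### A.4 Proof of Lemma 3

Within a block, list in order the outputs computed by module $m_2$. They correspond to a subsequence of the probes, with the anchor inserted at most once. Each earlier module that uses one slot and still runs holds the prefix of the latest output on this list. So a module $m\le m_2$ runs only when the $m$-prefix changes along the list.

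Passing to a subsequence creates no extra changes. The insertion creates at most two, and the start of the block creates one. Hence module $m\le m_2$ runs at most
$$3+\#\{s:\ I_s\text{ and }I_{s+1}\text{ have different }m\text{-prefixes}\}\tag{8}$$
times per block. There are at most $2T/B$ blocks.

*Version I.* The initial enumeration costs at most $W$. After it, no module $m\le m_1$ runs again. One lexicographic revolution changes the $m$-prefix at most $K_m$ times, so (8) is at most $3K_m$. A module $m>m_2$ runs at most once per level-$m$ batch, hence at most $2T/b_m\le4TK_m/M$ times.

*Version II.* A full revolution of the circle of class $j<j_0$ costs at most $4^{j+1}C$, since the class has fewer than $4^{j+1}$ members. For class $j_0$ it costs at most $W$. Each boundary on the circle of class $j$ survives the cut with probability $2^{-j}$, and there are at most $j_0+1$ joints. The expected cost of a block is therefore at most
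$$3C+(j_0+1)C+4C\sum_{j<j_0}2^j+2^{-j_0}W\le10C\sqrt{\bar K}.$$

*Version III.* The probe changes at most $\Lambda n$ times per block. ∎

### A.5 Proof of Lemma 4

Fix a policy whose worst-case expected movement regret is $v$. By (F4), $v\ge\frac1{20}\min\{T,\sqrt{KT}\}$. We may assume $v\le T/8$. Put $\ell=\lceil8v\rceil$, so that $\ell\le\min\{T,28v\}$.

Let the null instance have $f_t\equiv1$ and no noise. Given a configuration $x$ and an interval of $\ell$ rounds, form an alternative by lowering $f_t(x)$ to $0$ on that interval. The event that $x$ is not queried in the interval has the same probability under both instances. Under the alternative, the regret is nonnegative and equals $\ell$ on this event. So its probability is at most $v/\ell\le1/8$. Under the null instance, every such interval therefore contains at least $7K/8$ distinct queries in expectation.

Let $\mathcal A_m$ be the set of configurations that extend a prefix stored at some module $j\ge m$. At the end of any round, the latest output of module $j+1$ extends one that is still stored at module $j$. Indeed, this held when it was written, and every run of module $j$ is followed by a run of module $j+1$. Consequently
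$$|\mathcal A_m|\le\frac{k_mK}{K_m}+\sum_{m<j<N}\frac{(k_j-1)K}{K_j}=\rho_mK .$$
The set $\mathcal A_m$ gains elements only when module $m$ runs, and it then gains at most $K/K_m$. Every query belongs to $\mathcal A_m$ at the end of its round.

After the free first round, $|\mathcal A_m|=K/K_m\le K/2$. The first interval thus contains at least $3K_m/8$ paid runs of module $m$ in expectation. This gives $v\ge3W/8$.

If $\rho_m\le3/4$, every interval contains at least $K_m/8$ paid runs in expectation. There are at least $T/(2\ell)$ disjoint intervals, so
$$v\ge\frac T{16\ell}\sum_{m:\rho_m\le3/4}w_m .$$
Since $\ell\le28v$, the first claim follows.

Finally, let $m>m_2$. Modules $m,\dots,N-1$ have one slot each, so by induction they hold the prefixes of the last query. Every change of $x_{1:m}$ then costs at least $\lambda c_m$. Apply (F4) to losses that depend only on $x_{1:m}$. If $K_m>T$, the first bound of (F4) already gives $\Omega(T)$. ∎

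### A.6 Proofs of the Theorems

**Theorem 1.** The lower bound follows from Lemma 4 and $N\le\Lambda$. For the upper bound, we may assume $\Phi\le T/(18N\Lambda)$, since otherwise $V\le2T$ suffices.

Run Version I with $M=\Phi^2/T\in[K,\Phi]$ and with $B\in[\Phi,2\Phi]$ a multiple of $b$. Then $\delta\le\frac12$ and $B\le T$. Lemma 2 gives $\mathbb ER=O(N\Lambda\Phi)$.

In Lemma 3, we have $W\le\Phi$, because $P_m\le T$ implies $w_m\le P_m$. For $m_1<m\le m_2$, we have $w_mT/B\le P_m^2/\Phi\le P_m$. For $m>m_2$, we have $w_mT/M=P_m^3/\Phi^2\le P_m$. The total cost is therefore $O(\Phi)$. ∎

**Theorem 2.** Let $L_0=\log(eK/\bar K)$ and $B=\lceil\sqrt{CT/L_0}\rceil$. If $K>T$ or $B>T$, the upper bound follows from $V\le2T$. Otherwise run Version II and add Lemmas 2 and 3. Rounding $B$ costs only $O(\sqrt{\bar K}L_0)=O(\sqrt K)$.

The lower bound is Lemma 4, since $\rho_1\le3/4$ implies $\rho_m\le3/4$ for all $m$. If $K=O(\bar K)$, then $L_0=O(1)$. If $C=O(1)$, then $WL_0\le CK=O(K)$. In both cases the bounds match. ∎

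**Theorem 3.** Let $B=\lceil\sqrt{(1+C)nT}\rceil$. If $B>T$ or $B<2\Lambda n$, then $T\le2\Lambda\sqrt{(1+C)nT}$, and repeating one query suffices. Otherwise run Version III. Lemmas 2 and 3 give $\mathbb ER^+=O(\Lambda\sqrt{(1+C)nT})$, and $n=O(\gamma_T\Lambda)$. ∎
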